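\documentclass[10pt]{article}
\title{Beyond Condition $(M)$: Compact Couplings, a Minimax Variational Principle and the Cost of Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
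\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Proximal steps for the nonconvex--nonconcave saddle function $\phi(x)-\psi(y)-\ip{Ax}{y}$ on Hilbert spaces are known to exist under star monotonicity and Condition $(M)$, a compactness-type assumption on $\phi$ and $\psi$. We determine what happens without that assumption. Inexact proximal steps exist for all locally Lipschitz problems with a saddle point if and only if the coupling $A$ is compact. For compact $A$, we prove an Ekeland-type principle that requires no convexity, monotonicity or weak continuity. For every noncompact $A$ and every proximal parameter $c>0$, we construct strongly star-convex $\phi$ and $\psi$, with Lipschitz gradients, for which the domain of the resolvent misses an open ball. For $\ell$-Lipschitz saddle operators, such a failure is possible exactly when $c\ell>1$. The criterion has a quantitative form: at every fixed and sufficiently small accuracy, the oracle complexity of finding a stationary point is $\exp(\Theta(k))$, where $k$ is the rank of $A$, however large the ambient dimension. On $\R^d\times\R^d$ it is $(1/\varepsilon)^{\Theta(d)}$. A single proximal step can cost $\exp(\Omega(d))$ queries on a problem that gradient descent--ascent solves at a dimension-free linear rate.
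\end{abstract}

\section{Introduction}\label{sec:01}

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a bounded linear operator, and let $\phi:H_1\to\R$ and $\psi:H_2\to\R$ be locally Lipschitz. On $H:=H_1\times H_2$ we study the saddle function and the Clarke saddle operator
\begin{equation}\label{eq:L}
\begin{aligned}
 \cL(x,y)&:=\phi(x)-\psi(y)-\ip{Ax}{y},\\
 T_\cL(x,y)&:=\bigl(\partial^C\phi(x)-A^\ast y\bigr)\times\bigl(\partial^C\psi(y)+Ax\bigr).
\end{aligned}
\end{equation}
An \emph{inexact proximal step} from $p\in H$, with parameter $c>0$ and tolerance $\varepsilon>0$, is a point $z$ such that
\begin{equation}\label{eq:step}
 \norm{z+c\xi-p}\leq\varepsilon\quad\text{for some }\xi\in T_\cL(z).
\end{equation}
The inexact proximal point algorithm \cite{Rock} repeats this operation. It is well defined for all starting points and all positive tolerances exactly when $\Id+cT_\cL$ has dense range.

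Our starting point is the work of Brito, Lara and Yuan \cite{BLY}. They prove that $\Id+cT_\cL$ is onto for every $c>0$ if $T_\cL$ is star-monotone at a saddle point and the subdifferentials of the partial functions satisfy Condition $(M)$ \cite[Theorem 5.5]{BLY}. The latter condition holds in finite dimensions and for convex functions. For nonconvex functions in infinite dimensions it is restrictive. For instance, it fails for the Cauchy loss $\int_0^1\log(1+x^2)$ on $L^2(0,1)$: functions oscillating evenly between $1/2$ and $2$ all have gradient $4/5$, while their weak limit $5/4$ has gradient $40/41$. Moreover, the proof in \cite{BLY} is topological and gives no way of finding the steps. This leaves two questions. When do the steps exist without Condition $(M)$? What does it cost to compute them? We show that both answers are governed by the linear operator $A$.

For minimization, approximate critical points are supplied by Ekeland's principle \cite{Ekeland}, with no compactness at all. The minimax counterparts known to us need more. McLinden \cite{McLinden} assumes convexity and concavity. The saddle point theorem of Rabinowitz \cite{Rabinowitz} needs one factor to be finite-dimensional. Linking theorems with two infinite-dimensional factors assume that the nonlinear part of the gradient is compact \cite{BR} or weakly continuous \cite{KS}. For general Lipschitz vector fields, approximate zeros may be absent \cite{BS,Nowak}, but those constructions do not produce saddle operators.

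On the computational side, variational inequalities with a Minty solution can be solved in polynomial time for Lipschitz operators \cite{AFSZ}. Soleymani, Farina and Jaillet \cite{SFJ} treat inclusions through an approximate resolvent, and observe that the regularized subproblem may have no Minty solution. Exponential query lower bounds are classical for Brouwer fixed points \cite{HPV}, and the underlying construction was carried over to the Euclidean norm in \cite{Rubinstein}. For min-max problems, hardness was proved under coupled constraints in \cite{DSZ}, and on products of cubes in \cite{BC,BCCH}, at an accuracy that shrinks as the dimension grows. Those results do not exclude an algorithm whose cost depends only on the accuracy in the Euclidean normalization.

Our existence proof runs one player forward in time and the other backward, and closes the loop by Schauder's theorem, as is customary for mean field games \cite{LL}. It uses pseudo-gradient fields in the sense of Chang \cite{Chang}. Our counterexample uses two earlier ideas: the layered field around a path from \cite{HPV} (see also \cite{BS}), and the device of Bernasconi and Castiglioni \cite{BC} of repeating an unsolvable subproblem with staggered multipliers. The new point in the construction is that a fixed number of such copies suffices, in any dimension, and that the outcome can be made separable and star-convex.

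\medskip

{\bf Our contributions:}
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
 \item \emph{Existence.} If $A$ is compact, every point with small duality gap is close to an approximate Clarke stationary point. Hence inexact proximal steps exist for every $c>0$, without Condition $(M)$ and without star monotonicity (Theorem~\ref{thm:main}).

 \item \emph{Nonexistence.} The conclusion fails for every noncompact $A$, already for smooth strongly star-convex functions (Theorem~\ref{thm:main}). The restriction $c\ell\leq1$ for $\ell$-Lipschitz operators is sharp (Theorem~\ref{thm:threshold}). Along the way we obtain a function that equals a nondegenerate quadratic form outside a ball and has no Palais--Smale sequence (Corollary~\ref{cor:PS}).

 \item \emph{Complexity.} Smooth problems with coupling of rank $k$ can be solved with a number of queries that is exponential in $k$ and independent of the dimension. The exponential dependence is necessary, even for randomized algorithms and at constant accuracy (Theorem~\ref{thm:complexity}). The lower bound applies to a single proximal step (Corollary~\ref{cor:step}).
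\end{enumerate}

Section~\ref{sec:02} fixes the notation. Section~\ref{sec:03} states the existence criterion and proves its positive half. The counterexamples are built in Section~\ref{sec:04}. Section~\ref{sec:05} deals with oracle complexity, and Section~\ref{sec:06} contains closing remarks.

\section{Preliminaries and Basic Definitions}\label{sec:02}

Products of Hilbert spaces carry the Hilbert norm, and $\overline B(x,r)$ is a closed ball. Let $\Pi_R$ be the projection onto $\overline B(0,R)$. It is the gradient of the Huber function $h_R$, which equals $\frac12\norm{x}^2$ for $\norm{x}\leq R$ and $R\norm{x}-\frac12R^2$ otherwise. The map $\Id-2\Pi_R$ is nonexpansive, and $\norm{D\Pi_R(x)}\leq R/\norm{x}$ for $\norm{x}>R$.

For a locally Lipschitz function $f$, the Clarke subdifferential $\partial^Cf(x)$ is nonempty, convex and weakly compact. For each $v$, the function $x\mapsto\min_{u\in\partial^Cf(x)}\ip{u}{v}$ is lower semicontinuous. Along a $C^1$ curve, $(f\circ x)'(t)\in\ip{\partial^Cf(x(t))}{x'(t)}$ for almost every $t$; see \cite[Chapter 2]{Clarke}.

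\begin{definition}[Duality gap]
The gap of $\cL$ at $(x_0,y_0)$ is
\[
 \Gap_\cL(x_0,y_0):=\sup_{y\in H_2}\cL(x_0,y)-\inf_{x\in H_1}\cL(x,y_0)\in[0,+\infty].
\]
It vanishes exactly at the saddle points of $\cL$.
\end{definition}

\begin{definition}[Star monotonicity and star-convexity]
An operator $T$ is \emph{star-monotone at $a$ with modulus $\mu\geq0$} \cite{BLY,KL} if $0\in T(a)$ and $\ip{\xi}{z-a}\geq\mu\norm{z-a}^2$ whenever $\xi\in T(z)$. We call a $C^1$ function $f$ \emph{strongly star-convex at $0$ with modulus $\mu>0$} if $f(0)=0$, $\nabla f(0)=0$ and
\begin{equation}\label{eq:star}
 \ip{\nabla f(x)}{x}-f(x)\geq\frac\mu2\norm{x}^2\quad\text{for all }x.
\end{equation}
\end{definition}

By \eqref{eq:star}, the derivative of $t\mapsto f(tx)/t$ is at least $\frac\mu2\norm{x}^2$. Hence $f(x)\geq\frac\mu2\norm{x}^2$ and $\ip{\nabla f(x)}{x}\geq\mu\norm{x}^2$. If both $\phi$ and $\psi$ have this property, then $0$ is a saddle point of $\cL$ and $T_\cL$ is star-monotone at $0$ with modulus $\mu$. Such problems satisfy all the hypotheses of \cite[Theorem 5.5]{BLY} except possibly Condition $(M)$. That condition requires $\xi\in T(z)$ whenever $z_\alpha\rightharpoonup z$, $T(z_\alpha)\ni\xi_\alpha\rightharpoonup\xi$ and $\limsup_\alpha\ip{\xi_\alpha}{z_\alpha}\leq\ip{\xi}{z}$.

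Two classical theorems will be used; see \cite{Zeidler}.

\begin{theorem}[Schauder]\label{thm:schauder}
A continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.
\end{theorem}

\begin{theorem}[Browder--Minty]\label{thm:BM}
If $S:H\to H$ is continuous and monotone, and $\ip{S(z)}{z}/\norm{z}\to+\infty$ as $\norm{z}\to+\infty$, then $S$ is onto.
\end{theorem}

\section{Existence of Proximal Steps}\label{sec:03}

\subsection{The Compactness Criterion}

The main theorem identifies the couplings for which no compactness assumption on $\phi$ and $\psi$ is needed.

\begin{theorem}[Compactness criterion]\label{thm:main}
For a bounded linear operator $A:H_1\to H_2$, the following assertions are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $A$ is compact.
 \item For all locally Lipschitz $\phi,\psi$, all $(x_0,y_0)\in H$ and all $r>0$,
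 \[
  \inf_{\substack{\norm{x-x_0}\leq r\\ \norm{y-y_0}\leq r}}
  \Bigl[\dist\bigl(A^\ast y,\partial^C\phi(x)\bigr)+\dist\bigl(-Ax,\partial^C\psi(y)\bigr)\Bigr]
  \leq\frac{\Gap_\cL(x_0,y_0)}{r}.
 \]
 \item For all locally Lipschitz $\phi,\psi$ such that $\cL$ has a saddle point, and all $c>0$, the range of $\Id+cT_\cL$ is dense in $H$.
 \item There is $c>0$ such that the range of $\Id+cT_\cL$ is dense whenever $\phi$ and $\psi$ are strongly star-convex at $0$ and have Lipschitz gradients.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): We may assume that $\Delta:=\Gap_\cL(x_0,y_0)$ is finite. Fix $\rho\in\,]0,r[$, and set $S:=r-\rho$ and $\theta:=\Delta/S+3\rho$. Put
\[
 m_1(x,\xi):=\dist\bigl(\xi,\partial^C\phi(x)\bigr),\qquad m_2(y,\zeta):=\dist\bigl(-\zeta,\partial^C\psi(y)\bigr).
\]
These functions are $1$-Lipschitz in the second variable. Their regularizations
\[
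 \widetilde m_i(x,\xi):=\inf_{x'}\Bigl[m_i(x',\xi)+\frac\theta\rho\norm{x-x'}\Bigr]
\]
are Lipschitz in both variables, and $0\leq\widetilde m_i\leq m_i$.

\medskip
\noindent\emph{Step 1: descent fields.} There are locally Lipschitz maps $V_i:H_i\times H_i\to\overline B(0,1)$ such that
\begin{equation}\label{eq:pseudo}
\begin{aligned}
 \min_{u\in\partial^C\phi(x)}\ip{u-\xi}{V_1(x,\xi)}&>\widetilde m_1(x,\xi)-\rho,\\
 \min_{u\in\partial^C\psi(y)}\ip{u+\zeta}{V_2(y,\zeta)}&>\widetilde m_2(y,\zeta)-\rho.
\end{aligned}
\end{equation}
Indeed, at a given $(x,\xi)$, normalize the element of least norm of $\partial^C\phi(x)-\xi$, or take $0$ if that element vanishes. For this vector the first minimum equals $m_1(x,\xi)$. By lower semicontinuity, the same vector satisfies the strict inequality on a neighborhood of $(x,\xi)$. The inequality is preserved under convex combinations, so a locally Lipschitz partition of unity yields $V_1$. The construction of $V_2$ is identical.

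\medskip
\noindent\emph{Step 2: a forward--backward trajectory.} Let $\mathcal K$ be the set of $\norm{A}$-Lipschitz maps from $[0,S]$ into $A^\ast\overline B(y_0,S)$. Since $A^\ast$ is compact, the target set is compact and convex. By the Arzel\`a--Ascoli theorem, $\mathcal K$ is a compact convex subset of $C([0,S];H_1)$. Given $\xi\in\mathcal K$, solve in turn
\begin{equation}\label{eq:FB}
\begin{aligned}
 x'(t)&=-V_1(x(t),\xi(t)), & x(0)&=x_0,\\
 y'(t)&=V_2(y(t),Ax(t)), & y(S)&=y_0.
\end{aligned}
\end{equation}
The fields are bounded and locally Lipschitz, so both solutions exist on $[0,S]$ and are unique. They depend continuously on $\xi$ by Gronwall's lemma, because a bounded locally Lipschitz map is Lipschitz near each compact set. Since $\norm{y'}\leq1$, the map $t\mapsto A^\ast y(t)$ belongs to $\mathcal K$. Theorem~\ref{thm:schauder} provides a solution of \eqref{eq:FB} with $\xi=A^\ast y$.

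\medskip
\noindent\emph{Step 3: the gap bounds the descent.} Along this solution, $t\mapsto\cL(x(t),y(t))$ is Lipschitz. The coupling term contributes $\ip{A^\ast y}{V_1}-\ip{Ax}{V_2}$ to its derivative, so \eqref{eq:pseudo} gives
\[
 \frac{d}{dt}\cL(x,y)\leq-\widetilde m_1(x,A^\ast y)-\widetilde m_2(y,Ax)+2\rho\quad\text{a.e.}
\]
The total decrease is $\cL(x_0,y(0))-\cL(x(S),y_0)\leq\Delta$. Therefore some point $(x,y)$ of the trajectory satisfies
\[
 \widetilde m_1(x,A^\ast y)+\widetilde m_2(y,Ax)\leq\Delta/S+2\rho<\theta.
\]
By the definition of $\widetilde m_i$, there are $\bar x$ and $\bar y$, within distance $\rho$ of $x$ and $y$, with $m_1(\bar x,A^\ast y)+m_2(\bar y,Ax)<\theta$. Hence
\[
 m_1(\bar x,A^\ast\bar y)+m_2(\bar y,A\bar x)<\theta+2\rho\norm{A},
\]
while $\norm{\bar x-x_0}\leq r$ and $\norm{\bar y-y_0}\leq r$. Letting $\rho\downarrow0$ proves (b).

\medskip
\noindent(b) $\Rightarrow$ (c): Given $p=(p_1,p_2)$, add $\frac1{2c}\norm{\cdot-p_1}^2$ to $\phi$ and $\frac1{2c}\norm{\cdot-p_2}^2$ to $\psi$. The new saddle operator is $z\mapsto T_\cL(z)+(z-p)/c$. At a saddle point $a$ of $\cL$, the new gap is at most $\frac1{2c}\norm{a-p}^2$. Apply (b) at $a$ and let $r\to+\infty$.

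\medskip
\noindent The implication (c) $\Rightarrow$ (d) is immediate. The implication (d) $\Rightarrow$ (a) is proved in Subsection~\ref{subsec:separable}.
\end{proof}

\begin{corollary}[The algorithm without Condition $(M)$]\label{cor:ppa}
Let $A$ be compact and let $a$ be a saddle point of $\cL$. For any positive parameters $c_k$ and positive tolerances $\varepsilon_k$, an inexact proximal step $z_{k+1}$ exists from every point $z_k$. If $T_\cL$ is star-monotone at $a$ with modulus $\mu>0$, every resulting sequence satisfies
\[
 \norm{z_{k+1}-a}\leq\frac{\norm{z_k-a}+\varepsilon_k}{1+\mu c_k}.
\]
\end{corollary}

\begin{proof}
Existence is Theorem~\ref{thm:main}(c). The estimate is \cite[Theorem 4.7(a)]{BLY}; it follows by testing $z_{k+1}+c_k\xi-z_k$ against $z_{k+1}-a$.
\end{proof}

The corollary covers, for example, nonconvex integral losses on $L^2$ coupled through a Hilbert--Schmidt kernel.

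\subsection{Sharpness}

For noncompact couplings, the admissible proximal parameters can be determined exactly.

\begin{theorem}[The sharp parameter range]\label{thm:threshold}
Let $c,\ell>0$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item If $c\ell\leq1$, and $T_\cL$ is $\ell$-Lipschitz and star-monotone at $0$, then $\Id+cT_\cL$ is onto.
 \item If $c\ell>1$ and $H_1=H_2$ is infinite-dimensional, there are $\phi$ and $\psi$, strongly star-convex at $0$ with modulus $1/(2c)$, and a multiple $A$ of the identity, such that $T_\cL$ is $\ell$-Lipschitz and the range of $\Id+cT_\cL$ misses an open ball.
\end{enumerate}
\end{theorem}

Part (a) is a case of Theorem~\ref{thm:BM}, since $\Id+cT_\cL$ is then monotone and coercive. Part (b) is proved in Subsection~\ref{subsec:separable}. The next example, modeled on Shkarin's counterexample to Rolle's theorem \cite{Shkarin}, shows that density cannot be upgraded to surjectivity in Theorem~\ref{thm:main}, even for $A=0$.

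\begin{example}[Exact steps may not exist]\label{ex:exact}
On $H_1=L^2(0,1)$ let $(Mx)(t):=tx(t)$ and $b(t):=t$. Let $\lambda(s)$ be the projection of $s-2$ onto $[-1,3]$. The equation $Mx+\lambda(\norm{x}^2)x=b$ has no solution. Indeed, it forces $x(t)=t/(t+\lambda)$. This function is not in $L^2$ if $\lambda\in[-1,0[$. If $\lambda\geq0$, its norm is at most $1$, which gives $\lambda=-1$. Now define $\phi$ by $\phi(0)=0$ and
\[
 \nabla\phi(x)=(M+2)x+\bigl(\lambda(\norm{x-o}^2)-3\bigr)(x-o).
\]
The last term is a bounded Lipschitz gradient field supported in $\overline B(o,\sqrt5)$. So $\phi$ is strongly star-convex at $0$ when $\norm{o}$ is large. The point $(M+3)o+b$ is not in the range of $\Id+\nabla\phi$.
\end{example}

\section{Problems without Inexact Proximal Steps}\label{sec:04}

One construction serves both for the counterexamples and for the lower bounds of Section~\ref{sec:05}. It depends on a path, and all its approximate solutions reveal the end of that path. In infinite dimensions, a bounded path need not end.

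\begin{definition}[Chains]\label{def:chain}
Let $Y$ be a Hilbert space, $e\in Y$ a unit vector, $N\in\{4,5,\ldots\}\cup\{\infty\}$ and $\eta\in\,]0,1[$. An \emph{$\eta$-chain} of length $N$ is a sequence of $N$ unit vectors $v_1,v_2,\ldots\in e^\perp$ such that $\norm{\sum_ka_kv_k}^2\geq\eta^2\sum_ka_k^2$ whenever at most six coefficients $a_k$ are nonzero.
\end{definition}

From now on, $C$ denotes positive absolute constants, which may change from line to line. In particular, they do not depend on $Y$, $N$, $\eta$ or the chain. We assume $\eta\leq\eta_0$ for a small absolute constant $\eta_0$, and we put $\delta:=\eta^4$. A quantity is \emph{polynomially bounded} if it is at most $\eta^{-C}$. All auxiliary functions of one variable are smooth and fixed once and for all.

\subsection{A Vector Field along a Chain}

Choose a nondecreasing function $h$ with $h(\tau)=\tau$ for $\tau\leq2$ and $h(\tau)=3$ for $\tau\geq3$. Choose $b:\R\to[0,1]$ vanishing outside $]0,3[$, with $b'>0$ on $]0,\frac32[$ and $b'<0$ on $]\frac32,3[$. An $\eta$-chain defines the curve
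\[
 \gamma(\tau):=h(\tau)e+\sum_kb(\tau-k)v_k,\qquad\tau\leq N+1.
\]
Its derivatives of orders one to four are bounded by $C$. Moreover,
\begin{equation}\label{eq:separation}
 \norm{\gamma(\tau)-\gamma(\tau')}\geq C^{-1}\eta\min\{1,|\tau-\tau'|\}.
\end{equation}
Since at most three terms of the sum are nonzero, it suffices to check \eqref{eq:separation}, without the factor $\eta$, for an infinite orthonormal chain. In that case $\gamma$ is an injective immersion: it equals $\tau e$ for $\tau\leq1$, and for $\tau>1$ its last nonzero coordinate is $b(\tau-k)$ with $\tau-k\in\,]0,1]$. For $\tau\geq3$, increasing $\tau$ by one shifts the coordinates. So \eqref{eq:separation} holds for $|\tau-\tau'|\leq3$ by compactness. If $\tau'\geq\tau+3$, then either $\tau'\leq2$ and the $e$-components differ by at least $3$, or some $k\geq1$ has $\tau'-k\in[1,2]$ and $b(\tau-k)=0$.

We next introduce tubular coordinates. Let $\dist(w,\gamma)<4\delta$. By \eqref{eq:separation}, the parameters with $\norm{w-\gamma(\tau)}\leq4\delta$ lie in an interval of length $C\eta^3$. On that interval the second derivative of $\frac12\norm{w-\gamma}^2$ is $\norm{\gamma'}^2-\ip{w-\gamma}{\gamma''}\geq C^{-1}\eta^2$. Hence $w$ has a unique nearest point $\gamma(\tau(w))$. On the open set
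\[
 U:=\{w:\ \dist(w,\gamma)<4\delta,\ \tau(w)<N+1\}
\]
define, with $t^-:=\max\{-t,0\}$,
\[
 \nu(w):=w-\gamma(\tau(w)),\qquad t(w):=\int_0^{\tau(w)}\norm{\gamma'},\qquad D:=\frac{\norm{\nu}^2}{\delta^2}+\frac{(t^-)^4}{\delta^4}.
\]
The implicit function theorem gives $\nabla\tau=\gamma'/(\norm{\gamma'}^2-\ip{\nu}{\gamma''})$. We record the consequences.
\begin{enumerate}[label=\textnormal{(T\arabic*)},leftmargin=2.8em]
 \item $\nabla t$ is a positive multiple of $\gamma'(\tau)$. It satisfies $\frac12\leq\norm{\nabla t}\leq2$, $\ip{\nabla t}{\nu}=0$ and $\ip{\nabla t}{e}\geq0$. Also $\nabla D=2\delta^{-2}\nu-4\delta^{-4}(t^-)^3\nabla t$.
 \item If $t\leq1$, then $w=te+\nu$, $\nabla t=e$ and $\ip{\nabla D}{w}\geq0$. If $t\geq1$, then $\ip{w}{e}\geq\frac12$. If $\norm{w}<\delta$, then $w\in U$ and $D<1$.
 \item On $\{D\leq6\}$ we have $\norm{\nu}\leq3\delta$, $\norm{w}\leq7$ and $\norm{\nabla D}\leq C/\delta$. There the derivatives of $\tau$, $t$ and $D$ of orders one to three are polynomially bounded.
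\end{enumerate}

The functions on $U$ used below vanish where $D\geq6$. When $N<\infty$, we tacitly multiply each of them by a cutoff that equals $1$ for $\tau\leq N-1$ and $0$ for $\tau\geq N$. They then extend by zero to $C^3$ functions on $Y$. The cutoff matters only on the \emph{terminal set}
\[
 \mathcal E:=\{w\in U:\ \tau(w)\geq N-1\},
\]
which is empty when $N=\infty$.

Let $\beta$ be nondecreasing, with $\beta'=5$ on $[1,3]$ and $\beta=0$ on $[4,+\infty[$, and set
\[
 g(w):=\tfrac12\norm{w}^2+\sqrt{\delta^2+\norm{w}^2}+\delta\beta(D(w)).
\]
Choose two switches $\sigma_\pm$ with values in $[0,1]$, given by fixed functions of $(D,t)$ with bounded derivatives, such that
\begin{align*}
 &\sigma_-=1\text{ if }D\leq1, &&\sigma_-=0\text{ if }D\geq2,\\
 &\sigma_+=1\text{ if }3\leq D\leq4\text{ and }t\geq1, &&\sigma_+=0\text{ unless }2<D<5\text{ and }t>0.
\end{align*}

\begin{lemma}[A field without small values]\label{lem:field}
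Let $w\notin\mathcal E$. Let $\lambda_\pm\geq0$ be numbers such that $\lambda_\pm=0$ if $\sigma_\pm(w)=0$, and $\lambda_\pm\geq18$ if $\sigma_\pm(w)=1$. Then
\[
 V:=\nabla g(w)+(\lambda_+-\lambda_-)\nabla t(w)
\]
satisfies $\norm{V}\geq\frac12$. Outside $U$, the last term is read as zero.
\end{lemma}

\begin{proof}
Put $\lambda:=\lambda_+-\lambda_-$ and $G:=w+w/\sqrt{\delta^2+\norm{w}^2}$. Then $\norm{G}\geq\frac12$ if $\norm{w}\geq\delta$, and $\norm{G}\leq8$ on $\{D\leq6\}$. Outside $U$ we have $V=G$ and $\norm{w}\geq\delta$. On $U$ we have $V=G+\delta\beta'(D)\nabla D+\lambda\nabla t$, and one of the following cases occurs.
\begin{enumerate}[label=\textnormal{(\arabic*)},leftmargin=2.2em]
 \item $D\leq1$. Then $\lambda\leq-18$ and $\ip{\nabla D}{\nabla t}\leq0$. The component of $V$ along $\nabla t$ is at most $8-9$.
 \item $1\leq D\leq3$ and $t\geq0$. Then $\norm{\nu}\geq\delta$. The component of $V$ along $\nu$ is at least $10-8$.
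 \item $D\geq1$ and $t\leq0$, or $D\geq3$ and $0\leq t\leq1$. Then $\lambda t\geq0$ and $\norm{w}\geq\delta$. By (T2), $\ip{V}{w}\geq\ip{G}{w}\geq\frac12\norm{w}$.
 \item $3\leq D\leq4$ and $t\geq1$. Then $\lambda\geq18$ and $\ip{\nabla D}{\nabla t}=0$. The component of $V$ along $\nabla t$ is at least $9-8$.
 \item $D\geq4$ and $t\geq1$. Then $\beta'(D)=0$ and $\lambda\geq0$, so $\ip{V}{e}\geq\ip{w}{e}\geq\frac12$. \qedhere
\end{enumerate}
\end{proof}

Define $E(w):=\nabla g(w)+18(\sigma_+-\sigma_-)(w)\nabla t(w)-w$. This map is $C^2$, with polynomially bounded first and second derivatives. By (T3) and Lemma~\ref{lem:field},
\begin{equation}\label{eq:E}
 \norm{E}\leq C,\qquad\norm{E'(s)}\leq\tfrac12\ \text{ if }\norm{s}\geq8,\qquad\norm{s+E(s)}\geq\tfrac12\ \text{ if }s\notin\mathcal E.
\end{equation}

\subsection{A Function without Approximate Critical Points}

The term $(\lambda_+-\lambda_-)\nabla t$ is not a gradient. We produce it as the reaction of auxiliary variables, which are kept away from rest by the last inequality in \eqref{eq:E}. Let
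\[
 \omega(r):=\frac{\norm{r}^2}{2(1+\norm{r}^2)},\qquad\text{so that}\qquad\nabla\omega(r)=\frac{r}{(1+\norm{r}^2)^2},\quad\nabla^2\omega(0)=\Id.
\]
This function and its derivatives are bounded. For $\sigma\in[0,1]$, $a\in\R$ and $s,r\in Y$, set
\[
 f(\sigma,a;s,r):=\ip{s}{r}+\sigma\ip{E(s)}{\nabla\omega(r)}+a\,\omega(r).
\]

\begin{lemma}[Reaction of the auxiliary variables]\label{lem:gadget}
There is an absolute constant $\omega_0>0$ with the following property. Suppose that $s\notin\mathcal E$ and $\norm{\nabla_sf},\norm{\nabla_rf}\leq\theta\leq\frac14$. Then $\partial_af\geq0$, and:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $|\partial_\sigma f|\leq C\theta+C/(1+|a|)$;
 \item if $\sigma=0$, then $\partial_af\leq\theta$;
 \item if $\sigma=1$ and $|a|\leq1$, then $\partial_af\geq\omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_af=\omega(r)\geq0$, $|\partial_\sigma f|\leq C\norm{\nabla\omega(r)}$, and
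\[
 \nabla_sf=r+\sigma E'(s)^\ast\nabla\omega(r),\qquad\nabla_rf=s+\sigma\nabla^2\omega(r)E(s)+a\nabla\omega(r).
\]
(a): If $\norm{s}\geq8$, the first formula and \eqref{eq:E} give $\norm{\nabla\omega(r)}\leq\norm{r}\leq2\theta$. If $\norm{s}\leq8$, the second formula gives $|a|\norm{\nabla\omega(r)}\leq C$, and $\norm{\nabla\omega}\leq1$ everywhere.

(b): Here $\norm{r}=\norm{\nabla_sf}\leq\theta$.

(c): The second formula gives
\[
 \tfrac12\leq\norm{s+E(s)}\leq\theta+\norm{\nabla^2\omega(r)-\Id}\norm{E(s)}+\norm{r}\leq\tfrac14+C\norm{r}.
\]
Thus $\norm{r}$, and hence $\omega(r)$, is bounded below by an absolute constant.
\end{proof}

Choose $2$-periodic functions $\chi:\R\to[0,1]$ and $\zeta:\R\to[-1,1]$ such that $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ on $[\frac34,\frac54]$, and $\zeta'=1$ on $[-\frac34,\frac34]$. Choose $\varrho:\R\to[0,1]$ equal to $1$ on $]-\infty,5]$ and to $0$ on $[6,+\infty[$. For the four indices $j=(\pm,l)$, $l\in\{0,1\}$, define
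\[
 \sigma_j:=\sigma_\pm\,\chi(t/\delta-l),\qquad u_j:=\pm\varrho(D)\,\zeta(t/\delta-l).
\]
Outside $\mathcal E$ these functions satisfy
\begin{equation}\label{eq:switch}
 \norm{\nabla\sigma_j},\norm{\nabla u_j}\leq C/\delta,\qquad\nabla u_j=\pm\delta^{-1}\nabla t\ \text{ wherever }\sigma_j>0.
\end{equation}
Moreover, if $w\notin\mathcal E$ and $\sigma_\pm(w)=1$, then $\sigma_{(\pm,l)}(w)=1$ for at least one $l$.

For an integer $m\geq2$, put $\alpha:=18\delta/(\omega_0m)$ and $K:=1+8(2m+1)$. On $Y^K$, with variables $w$, $s_{ij}$ and $r_{ij}$, define
\begin{equation}\label{eq:F}
 F:=g(w)+\alpha\sum_j\sum_{i=-m}^mf\bigl(\sigma_j(w),\,mu_j(w)-i;\,s_{ij},r_{ij}\bigr).
\end{equation}
We call $w$ and the $s_{ij}$ the \emph{blocks} of a point. The point is \emph{terminal} if one of its blocks lies in $\mathcal E$.

\begin{proposition}[Gradient lower bound]\label{prop:F}
There are absolute constants $m$ and $\theta>0$ such that $\norm{\nabla F}>\alpha\theta$ at every nonterminal point.
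\end{proposition}

\begin{proof}
Suppose that $\norm{\nabla F}\leq\alpha\theta$ at a nonterminal point, with $\theta\leq\frac14$. Then Lemma~\ref{lem:gadget} applies to every summand $f_{ij}$ in \eqref{eq:F}. We have
\[
 \nabla_wF=\nabla g+\alpha\sum_j\Bigl(\sum_i\partial_\sigma f_{ij}\Bigr)\nabla\sigma_j+\alpha m\sum_j\Bigl(\sum_i\partial_af_{ij}\Bigr)\nabla u_j.
\]
Since $\sum_i(1+|mu_j-i|)^{-1}\leq C\log m$, Lemma~\ref{lem:gadget}(a) and \eqref{eq:switch} bound the middle term by $C(\theta+m^{-1}\log m)$. In the last term, the indices with $\sigma_j(w)=0$ contribute at most $Cm\theta$, by Lemma~\ref{lem:gadget}(b). The remaining indices contribute exactly $(\lambda_+-\lambda_-)\nabla t$, where
\[
 \lambda_\pm:=\frac{18}{\omega_0}\sum_{j=(\pm,l):\ \sigma_j(w)>0}\ \sum_i\partial_af_{ij}\geq0.
\]
If $\sigma_\pm(w)=0$, this sum is empty. If $\sigma_\pm(w)=1$, then $\sigma_j(w)=1$ for some $j=(\pm,l)$, and $|mu_j(w)-i|\leq1$ for some $i$. Lemma~\ref{lem:gadget}(c) then gives $\lambda_\pm\geq18$. By Lemma~\ref{lem:field},
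\[
 \norm{\nabla_wF}\geq\tfrac12-C\bigl(m^{-1}\log m+m\theta\bigr),
\]
where $C$ depends on neither $m$ nor $\theta$. Choose first $m$ large and then $\theta$ small, so that the right-hand side is at least $\frac14$ and $18\theta/(\omega_0m)<\frac14$. This contradicts $\norm{\nabla F}\leq\alpha\theta$.
\end{proof}

From now on $m$, $\theta$ and $K$ are fixed. We put $F$ in a normal form. The linear change of variables
\[
 x_1:=\Bigl(\tfrac{w}{\sqrt2},\bigl(\tfrac{\sqrt\alpha}2(s_{ij}+r_{ij})\bigr)_{ij}\Bigr),\qquad x_2:=\bigl(\tfrac{\sqrt\alpha}2(s_{ij}-r_{ij})\bigr)_{ij}
\]
and its inverse have polynomially bounded norms. It turns $\frac12\norm{w}^2+\alpha\sum\ip{s_{ij}}{r_{ij}}$ into
\[
 q(x):=\norm{x_1}^2-\norm{x_2}^2.
\]
Thus $F=q+P_0$, where $|P_0(0)|$, $\norm{\nabla P_0}$ and $\norm{\nabla^2P_0}$ are at most some polynomially bounded $B_0\geq1$. We may append to $x_1$ a variable from any Hilbert space, on which $P_0$ does not depend. Call the resulting space $X=X_1\times X_2$.

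Let $P$ be the product of $P_0$ with a fixed cutoff of $\norm{x}/R_0$, equal to $1$ for $\norm{x}\leq R_0$ and to $0$ for $\norm{x}\geq2R_0$. Since $|P_0(x)|\leq B_0(1+\norm{x})$, the first two derivatives of $P$ are bounded by $CB_0$, uniformly in $R_0\geq1$. If $R_0$ is a large multiple of $B_0$, then $\norm{\nabla(q+P)(x)}\geq2\norm{x}-CB_0\geq1$ for $\norm{x}\geq R_0$. Hence, for a number $B=\eta^{-C}\geq2$,
\begin{equation}\label{eq:P}
\begin{gathered}
 P=0\text{ outside }\overline B(0,B),\qquad\norm{\nabla P}\leq B,\qquad\norm{\nabla^2P}\leq B,\\
 \norm{\nabla(q+P)(x)}\geq1/B\quad\text{for every nonterminal }x.
\end{gathered}
\end{equation}

\begin{remark}[Infinite dimensions]\label{rem:infinite}
An infinite orthonormal sequence in $e^\perp$ is an $\eta_0$-chain, and it has no terminal points. Taking $Y$ separable and appending a suitable space, we obtain \eqref{eq:P} on any infinite-dimensional Hilbert space $X$, with an absolute constant $B$ and with no exceptional points.
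\end{remark}

\begin{corollary}[No Palais--Smale sequence]\label{cor:PS}
On $\ell^2\times\ell^2$ there is a $C^2$ function with Lipschitz gradient that equals $\norm{x_1}^2-\norm{x_2}^2$ outside a ball, and whose gradient is bounded away from zero.
\end{corollary}

\subsection{Separable Star-Convex Problems}\label{subsec:separable}

We first separate the two players. For $x,y\in X$, put $Q(y):=-\frac43h_{3B}(y_2)$ and
\begin{equation}\label{eq:M}
 \cM(x,y):=\Bigl(\tfrac12\norm{x}^2+P(x)\Bigr)-\Bigl(\tfrac12\norm{y}^2+Q(y)\Bigr)-\ip{x}{y}.
\end{equation}
Here $\norm{\nabla Q}\leq4B$, and $\nabla Q$ is $\frac43$-Lipschitz. In particular,
\begin{equation}\label{eq:coercive}
 \ip{T_\cM(z)}{z}\geq\norm{z}^2-5B\norm{z}.
\end{equation}

\begin{lemma}[Separation of the players]\label{lem:M}
If $x$ is nonterminal, then $\norm{T_\cM(x,y)}\geq1/(4B)$ for every $y$.
\end{lemma}

\begin{proof}
Write $T_\cM(x,y)=(\xi,\xi')$, with $\xi=x+\nabla P(x)-y$ and $\xi'=y+\nabla Q(y)+x$. We may assume that $\norm{\xi},\norm{\xi'}\leq1$. The identity
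\[
 \xi'_2-\xi_2=2y_2-\tfrac43\Pi_{3B}y_2-\nabla_2P(x)
\]
gives $\frac23\norm{y_2}\leq B+2\leq2B$. So $\Pi_{3B}y_2=y_2$ and $\xi_2'=x_2-\frac13y_2$. It follows that
\[
 \nabla(q+P)(x)=(\xi_1+\xi'_1,\ \xi_2-3\xi'_2).
\]
By \eqref{eq:P}, $1/B\leq\norm{\xi}+3\norm{\xi'}\leq4\norm{T_\cM(x,y)}$.
\end{proof}

Next we realize $\cM$ as a proximal subproblem, far from the saddle point of a star-convex problem. Given $c,\vartheta>0$, put
\[
 R:=6B,\qquad W_1:=\vartheta P-2h_R,\qquad W_2:=\vartheta Q-2h_R,\qquad G_0:=2R+4\vartheta B,
\]
so that $\norm{\nabla W_i}\leq G_0$. Fix $o\in\{0\}\times X_2$ with $\norm{o}=16G_0$, and define
\begin{equation}\label{eq:phi}
 c\,\phi(x):=\frac{1+\vartheta}2\norm{x}^2+W_1(x-o)-W_1(-o)-\ip{\nabla W_1(-o)}{x}.
\end{equation}
Define $\psi$ by the same formula with $W_2$ in place of $W_1$.

\begin{proposition}[A hard proximal subproblem]\label{prop:prox}
The functions $\phi$ and $\psi$ have the following properties.
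\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item They are strongly star-convex at $0$ with modulus $1/(2c)$, and their gradients are Lipschitz. For $A=(\vartheta/c)\Id$, the map $cT_\cL$ has Lipschitz constant at most $1+\vartheta(B+2)$.
 \item Let $A:X\to X$ satisfy $\norm{cA-\vartheta\Id}\leq\vartheta/(8BR)$, and put
 \[
  p:=\bigl((2+\vartheta)o-\nabla W_1(-o)-cA^\ast o,\ (2+\vartheta)o-\nabla W_2(-o)+cAo\bigr).
 \]
 Then $p$ does not depend on the vectors of the chain, and
 \[
  \norm{(\Id+cT_\cL)(x+o,y+o)-p}\geq\frac{\vartheta}{8B}\quad\text{whenever $x$ is nonterminal}.
 \]
\end{enumerate}
\end{proposition}

\begin{proof}
(a): We treat $\phi$; the argument for $\psi$ is the same. Clearly $\phi(0)=0$ and $\nabla\phi(0)=0$. Moreover,
\[
 c\bigl(\ip{\nabla\phi(x)}{x}-\phi(x)\bigr)=\frac{1+\vartheta}2\norm{x}^2+\int_0^1\ip{\nabla W_1(x-o)-\nabla W_1(sx-o)}{x}ds.
\]
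If $\norm{x}\geq8G_0$, the integral is at most $2G_0\norm{x}\leq\frac14\norm{x}^2$ in absolute value. If $\norm{x}\leq8G_0$, the $X_2$-component of each point $sx-o$ has norm at least $8G_0$. Near these points $P$ vanishes, and the bound on the derivatives of the projections gives $\norm{\nabla^2W_i}\leq\frac18$. So the same estimate holds. This proves \eqref{eq:star} with $\mu=1/(2c)$.

Up to a constant vector, $c\nabla\phi(x+o)=(x-2\Pi_Rx)+\vartheta(x+\nabla P(x))$, and likewise for $\psi$. These maps have Lipschitz constant at most $1+\vartheta(1+B)$. The coupling adds $\vartheta$.

(b): Let $z=(x,y)$ and $A_0:=cA-\vartheta\Id$. Direct substitution gives
\[
 (\Id+cT_\cL)(x+o,y+o)-p=\vartheta T_\cM(z)+2(x-\Pi_Rx,\ y-\Pi_Ry)+(-A_0^\ast y,\ A_0x).
\]
If $\norm{z}\leq R$, the second term vanishes and the third has norm at most $\vartheta/(8B)$, so Lemma~\ref{lem:M} gives the bound. If $\norm{z}\geq R$, take the inner product with $z$. The second term contributes a nonnegative number, the third contributes zero, and the first contributes at least $\vartheta B\norm{z}$ by \eqref{eq:coercive}. Finally, $P$ vanishes near $-o$, so $p$ does not involve the chain.
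\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Take $X=H_1$ as in Remark~\ref{rem:infinite}. Apply Proposition~\ref{prop:prox} with $\vartheta:=(c\ell-1)/(B+2)$ and $A:=(\vartheta/c)\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (d) $\Rightarrow$ (a)]
Let $A$ be noncompact and let $c>0$. Write the polar decomposition as $A=J|A|$. Since $|A|$ is not compact, its essential spectrum contains a number $s>0$. Let $B$ be the absolute constant of Remark~\ref{rem:infinite}, and put $R:=6B$ and $\rho:=s/(8BR)$. The spectral subspace $X$ of $|A|$ for the interval $[s-\rho,s+\rho]$ is infinite-dimensional. The operator $J$ is isometric on $X$, and $A$ maps $X$ into $JX$ and $X^\perp$ into $(JX)^\perp$.

Identify $JX$ with $X$. The restriction of $A$ to $X$ then satisfies the hypothesis of Proposition~\ref{prop:prox}(b) with $\vartheta:=cs$. Take the functions of that proposition on $X$ and $JX$, and add $\frac1{2c}\norm{\cdot}^2$ on the orthogonal complements. The resulting functions are strongly star-convex at $0$ and have Lipschitz gradients. The operator $\Id+cT_\cL$ splits as a product of two operators, and the range of the first one misses an open ball. Since $c$ was arbitrary, (d) fails.
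\end{proof}

\section{Applications to Oracle Complexity}\label{sec:05}

For $k\geq1$, let $\mathcal P(k,L,\Delta)$ be the class of problems \eqref{eq:L}, on Hilbert spaces of any dimension, such that $\nabla\phi$ and $\nabla\psi$ are $L$-Lipschitz and
\[
 \norm{A}\leq L,\qquad\operatorname{rank}A\leq k,\qquad\Gap_\cL(0,0)\leq\Delta.
\]
An algorithm knows $A$ and the parameters. A \emph{query} at $(x,y)$ returns the values and gradients of $\phi$ at $x$ and of $\psi$ at $y$. The task is to output $z$ with $\norm{T_\cL(z)}\leq\varepsilon$. After the rescaling $z\mapsto(L/\varepsilon^2)\cL(\varepsilon z/L)$, the task depends on $L$, $\Delta$ and $\varepsilon$ only through
\[
 \kappa:=L\Delta/\varepsilon^2.
\]

\begin{theorem}[The rank governs the complexity]\label{thm:complexity}
There is an absolute constant $C$ such that the following assertions hold.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
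 \item If $\kappa\geq1$, a deterministic algorithm solves every problem in $\mathcal P(k,L,\Delta)$ with at most $\exp(Ck\kappa^2)$ queries. If $H_1=H_2=\R^d$, then $(C\kappa)^{2d}$ queries also suffice.
 \item If $k\geq C$ and $\kappa\geq C$, every randomized algorithm that solves each problem in $\mathcal P(k,L,\Delta)$ with probability at least $\frac12$ needs at least $\kappa^{k/C}$ queries in the worst case. This holds already when $H_1=H_2=\R^k$, $A$ is a multiple of the identity and $\psi$ is known.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Normalize $L=\varepsilon=1$ and $\Delta=\kappa$, and put $M:=\lceil8\kappa\rceil+1$. We discretize \eqref{eq:FB}. Let $\mathcal K$ be the closed ball of radius $M$ in $\ran A^\ast$. Given $\xi=(\xi_0,\ldots,\xi_{M-1})\in\mathcal K^M$, compute with $2M$ queries
\begin{align*}
 x_0&:=0, & x_{i+1}&:=x_i-\Pi_1\bigl(\nabla\phi(x_i)-\xi_i\bigr),\\
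 y_M&:=0, & y_i&:=y_{i+1}-\Pi_1\bigl(\nabla\psi(y_{i+1})+Ax_{i+1}\bigr).
\end{align*}
The map $\xi\mapsto(A^\ast y_i)_{i<M}$ is a continuous self-map of $\mathcal K^M$, so it has a fixed point. At that fixed point, let $g_i$ and $g_i'$ be the images under $\Pi_1$ of the two components of $T_\cL(x_i,y_i)$. The descent lemma and the inequality $\ip{v}{\Pi_1v}\geq\norm{\Pi_1v}^2$ give
\[
 \cL(x_i,y_i)-\tfrac12\norm{g_i}^2\geq\cL(x_{i+1},y_i)\geq\cL(x_{i+1},y_{i+1})+\tfrac12\norm{g'_{i+1}}^2.
\]
Summing over $i$, we obtain
\[
 \sum_{i=1}^{M-1}\bigl(\norm{g_i}^2+\norm{g_i'}^2\bigr)\leq2\bigl(\cL(0,y_0)-\cL(x_M,0)\bigr)\leq2\kappa.
\]
Some term is at most $\frac14$. For that index the projections are inactive, and $\norm{T_\cL(x_i,y_i)}\leq\frac12$.

If every $\xi_i$ changes by at most $\rho$, then every $x_i$ changes by at most $2^M\rho$ and every $y_i$ by at most $4^M\rho$. The operator $T_\cL$ is $2$-Lipschitz. So it suffices to take $\rho:=4^{-M-2}$, to let each $\xi_i$ run through a $\rho$-net of $\mathcal K$, and to test all the resulting pairs $(x_i,y_i)$. This takes at most $3M(3M/\rho)^{kM}\leq\exp(Ck\kappa^2)$ queries. On $\R^d\times\R^d$, the point found above has norm at most $2M$, so one can instead test a $\frac14$-net of $\overline B(0,2M)$.

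\medskip
\noindent(b): Take $Y=\R^{n+1}$ with $n+1=\lfloor k/K\rfloor$, and append coordinates so that $X=\R^k$. For any $\eta$-chain, the function $\cM$ of \eqref{eq:M} belongs to $\mathcal P(k,2B,9B^2)$. By Lemma~\ref{lem:M}, a solution of accuracy $1/(5B)$ has a terminal first component. These parameters give the ratio $450B^5\leq\eta^{-C_1}$, with $C_1$ absolute. We therefore set
\[
 \eta:=\kappa^{-1/C_1},\qquad N:=\lfloor\eta^{-n/48}\rfloor.
\]
For large $k$ and $\kappa$, we have $\eta\leq\eta_0$ and $N-3\geq\kappa^{k/C}$. It remains to show that $N-3$ queries do not suffice to find a terminal point.

\medskip
\noindent\emph{Step 1: a random chain.} Let $v_1,\ldots,v_N$ be independent and uniform on the unit sphere of $e^\perp\cong\R^n$. The squared distance from $v_1$ to a fixed six-dimensional subspace has the beta distribution with parameters $(n-6)/2$ and $3$. Hence, for large $n$, every subspace $Z\subset e^\perp$ of dimension at most six satisfies
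\begin{equation}\label{eq:smallball}
 \mathbb P\bigl(\dist(v_1,Z)\leq\rho\bigr)\leq n^2\rho^{n-6}\leq\rho^{n/2},\qquad0<\rho\leq\tfrac12.
\end{equation}
If each $v_j$ is at distance at least $3\eta$ from the span of any five others, the sequence is an $\eta$-chain. So it fails to be one with probability at most $N^6(3\eta)^{n/2}$.

\medskip
\noindent\emph{Step 2: locality.} Define the \emph{level} of $w\in Y$ as the largest $j\in\{1,\ldots,N\}$ with $\dist(w,\gamma([j,j+1]))\leq5\delta$, and as $0$ if there is no such $j$. The level of $x\in X$ is the largest level of its blocks. Terminal points have level at least $N-1$. The restriction of $\gamma$ to $]-\infty,i+1]$ depends only on $v_1,\ldots,v_i$. Consequently, if two chains share these vectors, with $i\leq N-2$, and $x$ has level at most $i$ for both, then their functions $P$ coincide near $x$.

\medskip
\noindent\emph{Step 3: one level per query.} Fix a deterministic algorithm with $N-3$ queries, and count its output as query number $N-2$. Let $\mathcal G_i$ be the event that the sequence is an $\eta$-chain and that, for all $i'\leq i$, the $x$-component of query $i'$ has level at most $i'$. By Step 2 and induction, on $\mathcal G_{i-1}$ the $i$th query is determined by $v_1,\ldots,v_{i-1}$.

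Condition on these vectors, and let $w$ be a block of that query. Suppose that $w$ has level $j\geq i+1$. On $[j,j+1]$, the curve is a combination of $e$, $v_{j-2}$, $v_{j-1}$ and $v_j$, where $v_0:=0$, and the coefficient of $v_{j-1}$ is at least $\min_{[1,2]}b>0$. Thus $v_{j-1}$ lies within $C\delta\leq\eta$ of the span of $v_{j-2}$, $v_j$ and the projection of $w$ onto $e^\perp$. Since $j-1\geq i$, the vector $v_{j-1}$ is independent of that span. By \eqref{eq:smallball},
\[
 \mathbb P(\mathcal G_{i-1}\setminus\mathcal G_i)\leq KN\eta^{n/2}.
\]
For $\eta\leq\frac19$ and large $n$, it follows that
\[
 1-\mathbb P(\mathcal G_{N-2})\leq N^6(3\eta)^{n/2}+KN^2\eta^{n/2}\leq(1+K)\eta^{n/8}\leq\tfrac14.
\]
On $\mathcal G_{N-2}$ the output is not terminal. Conditioned on the sequence being an $\eta$-chain, the algorithm therefore succeeds with probability at most $\frac13$. Averaging over the random seed gives the same bound for randomized algorithms.
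\end{proof}

Thus, for fixed $\kappa\geq C$, the complexity of the class is $\exp(\Theta(k))$. On $\R^d\times\R^d$ with unrestricted rank, it is $\kappa^{\Theta(d)}$, uniformly for $d,\kappa\geq C$. The proof of (b) remains valid if each query reveals $\phi$ on a sufficiently small neighborhood of the query point, so higher-order derivatives do not help.

\begin{corollary}[The cost of one proximal step]\label{cor:step}
Let $c\ell>1$. There is $\varepsilon_0>0$, depending only on $c\ell$, such that the following holds for every $d\geq C$. There are a point $p\neq0$ and a family of problems on $\R^d\times\R^d$, with $\phi,\psi$ strongly star-convex at $0$ with modulus $1/(2c)$ and with $T_\cL$ $\ell$-Lipschitz, for which computing a step \eqref{eq:step} of tolerance $\varepsilon_0\norm{p}$, with probability at least $\frac12$, requires $\exp(d/C)$ queries.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:prox} on $X=\R^d$, with $\eta=\eta_0$, $\vartheta=(c\ell-1)/(B+2)$ and $A=(\vartheta/c)\Id$. The point $p$ is nonzero, does not depend on the chain, and has norm bounded in terms of $c\ell$. Choose $\varepsilon_0$ so that $\varepsilon_0\norm{p}<\vartheta/(8B)$. A step then yields a terminal point. By \eqref{eq:phi}, a query to $\phi$ at $x$ reveals no more than a query to $P$ at $x-o$. So Steps 1--3 above apply.
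\end{proof}

For the same problems, with $\mu=1/(2c)$, the explicit iteration $z\mapsto z-(\mu/\ell^2)T_\cL(z)$ multiplies $\norm{z}^2$ by at most $1-(2c\ell)^{-2}$. One proximal step is therefore exponentially more expensive than solving the problem. In contrast, for $c\ell<1$ the step is the fixed point of the contraction $z\mapsto p-cT_\cL(z)$.

\begin{remark}[Product constraints]
The lower bound also holds on a product of two Euclidean balls. Restrict $\cM$ to $\overline B(0,12B)\times\overline B(0,12B)$, and suppose that $\ip{T_\cM(z)}{z-z'}\leq1$ for all feasible $z'$. Taking $z'=0$ and using \eqref{eq:coercive} gives $\norm{z}\leq6B$. Every $z'\in\overline B(z,6B)$ is then feasible, so $\norm{T_\cM(z)}\leq1/(6B)$ and the first component of $z$ is terminal.
\end{remark}

\section{Conclusions}\label{sec:06}

For bilinearly coupled minimax problems, compactness of the coupling is exactly what guarantees inexact proximal steps for arbitrary nonconvex partial functions. With a compact coupling, Condition $(M)$ can be dropped from the inexact method. With any other coupling, smoothness and strong star-convexity do not suffice. In finite dimensions the steps always exist under star monotonicity, and the same obstruction appears as a cost exponential in the rank of the coupling.

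One quantitative question remains open. When the dimension is much larger than the rank, our bounds $\kappa^{k/C}$ and $\exp(Ck\kappa^2)$ agree in their dependence on $k$ but not on $\kappa$. In particular, we do not know whether couplings of fixed rank admit a dimension-free algorithm that is polynomial in $1/\varepsilon$.

\end{document}
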